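# The integrality gap of the configuration LP on m unrelated machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the integrality gap of the configuration LP for makespan minimization depends on the number $m$ of unrelated machines. For even $m$, the gap is known to lie between $2-2/m$ and $2-1/m$, and the upper bound already holds for the weaker assignment LP. We prove that the gap is $2-(2+o(1))/m$.

The result follows from a sharp bound for partial schedules. If the configuration LP is feasible at makespan $T$, then all but $(\frac12+o(1))\varepsilon m$ jobs can be scheduled within $(2-\varepsilon)T$, where the $o(1)$ term vanishes as $\varepsilon\to0$, uniformly in $m$.

## 1 Introduction

An instance of unrelated machine scheduling is a matrix $P=(p_{j,i})$, where $p_{j,i}\in\mathbb N_+\cup\{\infty\}$ is the processing time of job $j\in[n]$ on machine $i\in[m]$. Let $\mathrm{IP}(P)$ be its minimum makespan. For a target $T$, let $\mathcal C_i(P,T)$ be the family of job sets whose total processing time on $i$ is at most $T$. The *configuration LP* [1], denoted by $\mathrm{CLP}(P,T)$, is the system

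$$
\sum_{C\in\mathcal C_i(P,T)}\lambda_{i,C}=1\quad(i\in[m]),\qquad
\sum_{i\in[m]}\ \sum_{C\in\mathcal C_i(P,T):\,j\in C}\lambda_{i,C}=1\quad(j\in[n]),\qquad \lambda\ge0 .
$$

Writing $\mathrm{LP}(P)$ for the least feasible $T$, we set

$$
\mathrm{IG}(P):=\frac{\mathrm{IP}(P)}{\mathrm{LP}(P)},\qquad
\mathrm{IG}_m:=\sup\{\mathrm{IG}(P): P\text{ has }m\text{ machines}\}.
$$

Encz, Mastrolilli and Vercesi [3] use integrality gap preserving reductions to obtain two results for a fixed number of machines. They rederive that the natural relaxation has gap $m$ on $m$ unrelated machines, and they prove that the configuration LP has gap $1$ for restricted assignment on two machines. We ask the question that joins these results: *what is the gap of the configuration LP on $m$ unrelated machines?*

The answer is known for the assignment LP of Lenstra, Shmoys and Tardos [6], which strengthens the natural relaxation by forbidding pairs with $p_{j,i}>T$. Shchepin and Vakhania [7] round it within a factor of $2-1/m$, and this is tight. Consequently, $\mathrm{IG}_m\le2-1/m$. In the other direction, a construction of Verschae and Wiese [10] gives $\mathrm{IG}_m\ge2-1/\lfloor m/2\rfloor$. For restricted assignment, the gap is bounded away from $2$ [9, 5]. For general unrelated machines, however, we know of no upper bound that benefits from the configuration constraints.

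We prove that the lower bound has the right constant:

$$
\lim_{m\to\infty} m\,(2-\mathrm{IG}_m)=2 .
$$

Asymptotically, then, the configuration LP on $m$ machines is as strong as the assignment LP on $m/2$ machines. The configuration LP implies every valid inequality for the knapsack constraint of a single machine [10], so this measures the combined effect of all such cuts.

Section 2 sets up the rounding. Section 3 treats two machines and recalls the lower bound. Section 4 outlines the upper bound and states our main results, Theorems 6 and 7. Section 5 discusses what remains open. The full proofs for Section 4 are in Appendices A and B.

## 2 Rounding with deficits

Scale the processing times so that $T=1$, and fix $\varepsilon\in(0,1)$. A *fractional assignment* is a matrix $y\ge0$ with $\sum_i y_{j,i}=1$ for all $j$, and $y_{j,i}=0$ whenever $p_{j,i}>1$. The *profile* and the *load* of machine $i$ are

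$$
F_i^y(\tau):=\sum_{j:\,p_{j,i}>\tau}y_{j,i},\qquad
\ell_i(y):=\sum_j p_{j,i}\,y_{j,i}=\int_0^1F_i^y(\tau)\,d\tau ,
$$

with the convention $\infty\cdot0=0$. For $\theta\in[0,1)$, we say that machine $i$ has *deficit at most $\theta$* in $y$ if

$$
\int_0^1\lceil F_i^y(\tau)-\theta\rceil\,d\tau\le2-\varepsilon .
$$

The following lemma is the slot rounding of Shmoys and Tardos [8], with the slots shifted.

**Lemma 1.** *If every machine $i$ has deficit at most $\theta_i$ in $y$, then all but at most $\sum_i\theta_i$ jobs can be scheduled with makespan at most $2-\varepsilon$.*

*Proof.* For each machine $i$, lay out intervals of lengths $y_{j,i}$ consecutively from $0$, in non-increasing order of $p_{j,i}$. The *slots* of $i$ are the intervals $[\theta_i+r,\theta_i+r+1)$ for $r=0,1,\dots$.

The overlaps form a fractional matching between jobs and slots, of value at least $n-\sum_i\theta_i$. Hence its support contains a matching of at least this size. Schedule the matched jobs accordingly.

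The jobs longer than $\tau$ on $i$ occupy $[0,F_i^y(\tau))$, so at most $\lceil F_i^y(\tau)-\theta_i\rceil$ of them are matched to $i$. Integrating over $\tau$ bounds the completion time of $i$ by $2-\varepsilon$. ∎

Since $\lceil F-\theta\rceil\le F+1-\theta$, a machine of load at most $1$ has deficit at most $\varepsilon$. Letting $\varepsilon$ increase to $1/m$ recovers the bound of [7]. Our task is to halve the average deficit.

Fix a solution $\lambda$ of $\mathrm{CLP}(P,1)$, and let $x_{j,i}:=\sum_{C\ni j}\lambda_{i,C}$. This is a fractional assignment with all loads at most $1$. Put

$$
G_i(\tau):=F_i^x(\tau)+1-\lceil F_i^x(\tau)\rceil\in(0,1],\qquad
D_i(\delta):=1-\ell_i(x)+\int_\delta^1G_i(\tau)\,d\tau .
$$

We call $D_i(\delta)$ the *margin* of $i$ above $\delta$. For a set of real numbers, $|\cdot|$ denotes Lebesgue measure.

**Lemma 2.** *Let $y$ be a fractional assignment and let $i$ be a machine.*

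1. *If $\ell_i(y)\le1-\varepsilon$, then $i$ has deficit $0$.*

*Suppose further that $0<\delta<1/3$ and that $y_{j,i}=x_{j,i}$ whenever $p_{j,i}>\delta$. Let $Z\subseteq[\delta,1)$ be measurable, and let $b:=\int_ZG_i$.*

2. *If $\ell_i(y)\le1-\varepsilon+b$, then $i$ has deficit $0$.*
3. *If $\ell_i(y)\le1-\varepsilon+\delta$, $|Z|\ge1-2\delta$ and $b<1-3\delta$, then $i$ has deficit at most $b/(1-3\delta)$.*

*Proof.* For every $\tau$ and every $\theta\in[0,1)$, we have $\lceil F_i^y(\tau)-\theta\rceil\le F_i^y(\tau)+1$. This gives Case 1.

On $Z$, the profiles of $x$ and $y$ agree, so there $\lceil F_i^y-\theta\rceil=F_i^y+1-G_i-\mathbf 1[G_i\le\theta]$. Therefore

$$
\int_0^1\lceil F_i^y-\theta\rceil\le\ell_i(y)+1-b-|\{\tau\in Z:G_i(\tau)\le\theta\}| .
$$

Taking $\theta=0$ gives Case 2. For $\theta=b/(1-3\delta)$, Markov's inequality shows that $G_i>\theta$ on a subset of $Z$ of measure at most $1-3\delta$. The set in the display then has measure at least $\delta$, which gives Case 3. ∎

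## 3 Two machines and the lower bound

In [3], the gap is shown to be $1$ for restricted assignment on two machines and for graph balancing on trees. A cut-and-choose argument extends both statements to unrelated processing times. Let the *eligibility graph* be the bipartite graph of pairs $(j,i)$ with $p_{j,i}<\infty$.

**Proposition 3.** *If deleting one machine from the eligibility graph leaves a forest, then $\mathrm{IG}(P)=1$. In particular, $\mathrm{IG}_2=1$.*

*Proof.* Scale so that $\mathrm{LP}(P)=1$, and let $i_0$ be the deleted machine. Give each node of the forest a distribution on subsets of its edges. Machine $i$ uses $\lambda_{i,\cdot}$. Job $j$ selects the single edge $(j,i)$ with probability $x_{j,i}$, and no edge with probability $x_{j,i_0}$.

Both ends of an edge select it with the same probability. We can therefore root each tree and sample downwards, conditioning each node on the state of its parent edge. Every node then has its prescribed distribution.

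Send the jobs that selected no edge to $i_0$. All other machines receive a configuration, and the expected load of $i_0$ is $\ell_{i_0}(x)\le1$. Hence some outcome has makespan at most $1$. ∎

The next construction is due to Verschae and Wiese [10]. We include it for completeness.

**Proposition 4.** *For every $k\ge1$, there is an instance on $2k$ machines with $\mathrm{LP}(P)\le k$ and $\mathrm{IP}(P)\ge2k-1$.*

*Proof.* Take $k$ pairs of machines $(i_t,h_t)$. Pair $t$ has $k$ jobs, each of time $1$ on $i_t$ and time $k$ on $h_t$. One special job has time $k$ on every $i_t$. All other times are infinite.

Let $i_t$ take the special job with weight $1/k$, and all $k$ jobs of its pair with weight $1-1/k$. Let $h_t$ take each job of its pair alone with weight $1/k$. This solves $\mathrm{CLP}(P,k)$.

Now consider a schedule with the special job on $i_t$. Either $h_t$ receives at least two jobs and has load at least $2k$, or $i_t$ has load at least $2k-1$. ∎

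## 4 Many machines

The assignment LP attains its gap when one long job is spread over machines that are almost filled by immovable work. The configuration LP rules this out. The next lemma makes this quantitative: on a machine with a small margin, short jobs can be moved fractionally in *both* directions. It is the only step of the upper bound that needs more than the assignment LP.

**Lemma 5.** *For all $\gamma,\kappa,\beta\in(0,1/4)$, there is an $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and $D_i(\gamma)<\varepsilon$, then there exist a measurable set $Z\subseteq[\gamma,1)$ with $|[\gamma,1)\setminus Z|\le\gamma$ and a vector $v\in\mathbb R^n_{\ge0}$ such that*

1. *$v_j=0$ whenever $p_{j,i}>2\gamma$;*
2. *$v_j\le\beta x_{j,i}$ and $v_j\le x_{j,i}(1-x_{j,i})$ for every $j$;*
3. *$\sum_jp_{j,i}v_j\ge\int_ZG_i-\kappa\varepsilon$.*

To prove the lemma, we discard a small fraction of the configurations of $i$, so that the expected numbers of long jobs drop to integers. The remaining configurations are still almost full on average, so short jobs must make up the difference.

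We use the lemma as follows. Machines whose deficit is at most about $\varepsilon/2$ need no treatment. Almost every other machine can reach deficit $0$ by handing its vector $v$ to the machines that share those jobs. Alternatively, it can take $v$ from them and keep a deficit of at most about $\varepsilon$.

We protect a set $H$ of machines with deficit $0$, at the price of one linear equation each. If $B$ is the set of machines that trade mainly with $H$, a vertex argument removes the deficit of at least $(|B|-|H|)/2$ of them. Thus at most half of $B\cup H$ retains a deficit. Machines that trade with one another are handled by a pairing argument. Table 1 summarizes the outcome.

| Class | Description | Treatment | Total deficit, approximately |
|---|---|---|---|
| $L$ | Deficit at most about $\varepsilon/2$ | None needed | $\varepsilon\lvert L\rvert/2$ |
| $U\cup Q$ | Pairs that share short jobs | $U$ unloads on $Q$ | $\varepsilon\lvert U\cup Q\rvert/2$ |
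| $S$ | Trade with machines that have room | Unload on them | $0$ |
| $B\cup H$ | $B$ trades mainly with $H$ | Vertex of a polytope | $\varepsilon\lvert B\cup H\rvert/2$ |
| $X$ | A small fraction of the machines | None needed | $\varepsilon\lvert X\rvert$ |

*Table 1: The classes of machines used in Appendix B.*

**Theorem 6.** *For every $\zeta>0$, there is an $\varepsilon_0>0$ such that the following holds for all $\varepsilon\in(0,\varepsilon_0]$ and all $m$. If $P$ has $m$ machines and $\mathrm{CLP}(P,T)$ is feasible, then all but at most $(\frac12+\zeta)\varepsilon m$ jobs can be scheduled with makespan at most $(2-\varepsilon)T$. The constant $\frac12$ cannot be decreased.*

When this bound is less than $1$, no job is omitted, and we obtain the gap.

**Theorem 7.** *$\mathrm{IG}_m=2-(2+o(1))/m$ as $m\to\infty$.*

## 5 Conclusion and open problems

We determined the leading term of $2-\mathrm{IG}_m$ and showed that the instances of Proposition 4 are asymptotically worst possible. The proof does not give the exact value of $\mathrm{IG}_m$ for any individual $m\ge3$, and we have not optimized its error term. Together with Proposition 3, it suggests the following statement.

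**Conjecture 8.** *$\mathrm{IG}_m=2-2/m$ for every even $m$.*

A proof along our lines would have to avoid both the class $X$ and the factor $1/(1-3\delta)$ in Lemma 2.

## A Machines with a small margin

We prove Lemma 5. We first need an error bound in the spirit of Hoffman [4], in which weights may only decrease.

**Lemma 9.** *For every $d\in\mathbb N_+$, there is a constant $c=c(d)>0$ with the following property. Let $\lambda$ be a probability distribution on a finite set whose elements $C$ carry vectors $\pi(C)\in\{-d,\dots,d\}^d$. If $\sum_C\lambda_C\pi(C)\in[0,\rho]^d$, then there are weights $0\le\lambda^0\le\lambda$ with*

$$
\sum_C\lambda^0_C\,\pi(C)=0\qquad\text{and}\qquad\sum_C\lambda^0_C\ge1-c\rho .
$$

*Proof.* Merge elements with equal vectors; the resulting weights can be split proportionally afterwards. We may thus assume that the ground set is $\Pi=\{-d,\dots,d\}^d$.

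Write $Mz:=\sum_{\pi\in\Pi}z_\pi\pi$. The cone $\{z\in\mathbb R^\Pi:z\ge0,\ Mz\ge0\}$ depends only on $d$ and has a finite set of generators. Choose $c_0>0$ such that $\|g\|_1\le c_0\|Mg\|_1$ for every generator $g$ with $Mg\ne0$.

Express $\lambda$ as a non-negative combination of the generators, and let $\lambda^0$ be the sum of the terms with $Mg=0$. The vectors $Mg$ are non-negative, so their $\ell_1$-norms add. Hence $\|\lambda-\lambda^0\|_1\le c_0\|M\lambda\|_1\le c_0d\rho$. ∎

*Proof of Lemma 5.* We drop the index $i$ and write $F=F_i^x$ and $\ell=\ell_i(x)$. The hypothesis gives $1-\ell<\varepsilon$ and $\int_\gamma^1G<\varepsilon$. Set

$$
d:=\lceil1/\gamma\rceil,\qquad c:=c(d),\qquad r_0:=\lceil8cd/\kappa\rceil .
$$

**Choice of $Z$.** Let $\mu(\rho):=|\{\tau\in[\gamma,1):G(\tau)>\rho\}|$ and $\rho_r:=2^r\varepsilon/\gamma$. Since $\mu$ is non-increasing,

$$
\sum_{r=1}^{r_0}\frac{\rho_r}{2}\,\mu(\rho_r)\le\int_0^\infty\mu=\int_\gamma^1G<\varepsilon .
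$$

So some $\rho\in\{\rho_1,\dots,\rho_{r_0}\}$ satisfies

$$
\rho\,\mu(\rho)\le2\varepsilon/r_0. \tag{1}
$$

Markov's inequality also gives $\mu(\rho)\le\varepsilon/\rho\le\gamma/2$. Since $\rho\le 2^{r_0}\varepsilon/\gamma$, we can choose $\varepsilon_0$ so that $\rho<1$ and $c\rho\le\min\{\beta,\kappa/6\}$.

Let $Z:=\{\tau\in[\gamma,1):G(\tau)\le\rho\}$. As $F$ is a right-continuous step function, $Z$ is a finite union of intervals closed on the left. Its minimum $\tau^*$ is at most $2\gamma$.

**Discarding configurations.** Let $N_C(\tau)$ be the number of jobs longer than $\tau$ in the configuration $C$. Then $F(\tau)=\sum_C\lambda_CN_C(\tau)$, and $N_C(\tau)\le d$ for $\tau\ge\gamma$.

For $\tau\in Z$, we have $G(\tau)<1$, so the integer $F(\tau)-G(\tau)$ lies in $\{0,\dots,d-1\}$. For every value $k$ attained in this way, let $\tau_k$ be the least point of $Z$ that attains it, and put $\pi(C)_k:=N_C(\tau_k)-k$. For the other values of $k$, put $\pi(C)_k:=0$.

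Each coordinate of $\sum_C\lambda_C\pi(C)$ is $G(\tau_k)$ or $0$, so Lemma 9 applies. It gives weights $\lambda^0\le\lambda$ of total $1-q$, where $q\le c\rho$. Let $\lambda':=\lambda^0/(1-q)$, and denote its marginals, profile and load by $x'$, $F'$ and $\ell'$.

**The load of long jobs decreases.** If $\tau\in Z$ and $k=F(\tau)-G(\tau)$, then $\tau\ge\tau_k$, and so

$$
F'(\tau)\le F'(\tau_k)=k=F(\tau)-G(\tau).
$$

For every other $\tau\ge\gamma$, we have $F'(\tau)\le F(\tau)/(1-q)\le F(\tau)+2qd$.

The load of the jobs longer than $\tau^*$ equals $\tau^*F(\tau^*)+\int_{\tau^*}^1F$, and likewise for $F'$. Since $\tau^*\in Z\subseteq[\tau^*,1)$, inequality (1) yields

$$
\sum_{j:\,p_j>\tau^*}p_j(x_j-x'_j)\ \ge\ \int_ZG-2qd\,\mu(\rho)\ \ge\ \int_ZG-\frac{\kappa\varepsilon}{2}. \tag{2}
$$

**The load of short jobs increases.** Every configuration has non-negative idle time, and $\lambda'\le\lambda/(1-q)$. Hence $1-\ell'\le(1-\ell)/(1-q)$, which implies $\ell'\ge\ell-2q\varepsilon$. With (2), this gives

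$$
\sum_{j:\,p_j\le\tau^*}p_j(x'_j-x_j)\ \ge\ \int_ZG-\frac{\kappa\varepsilon}{2}-2q\varepsilon .
$$

Define $v_j:=(1-q)\max\{x'_j-x_j,0\}$ if $p_j\le\tau^*$, and $v_j:=0$ otherwise. Property 1 holds because $\tau^*\le2\gamma$. Since $\int_ZG<\varepsilon$ and $q\le\kappa/6$, we have

$$
\sum_jp_jv_j\ge\int_ZG-\frac{\kappa\varepsilon}{2}-3q\varepsilon\ge\int_ZG-\kappa\varepsilon ,
$$

which is Property 3.

Finally, $(1-q)x'_j\le x_j$ and $x'_j\le1$ imply

$$
v_j\le qx_j\qquad\text{and}\qquad v_j\le(1-q)(1-x_j).
$$

The first bound gives $v_j\le\beta x_j$. It also gives $v_j\le x_j(1-x_j)$ when $q\le1-x_j$. Otherwise $1-q<x_j$, and the second bound gives the same conclusion. This proves Property 2. ∎

## B Halving the total deficit

Given $\zeta>0$, choose $\kappa\le\min\{1/100,\zeta/11\}$ with $1/\kappa\in\mathbb N$. Put $K:=40/\kappa^6$ and $\beta:=\kappa/K$. Throughout this appendix, $\varepsilon$ is sufficiently small in terms of $\kappa$ alone.

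### B.1 Classifying the machines

Let $\delta_t:=\kappa^{4t+1}$. The margin $D_i(\delta_t)$ is non-decreasing in $t$, so each machine satisfies $D_i(\delta_t)<\varepsilon\le D_i(\delta_{t+1})$ for at most one $t$. Fix $t\in\{0,\dots,1/\kappa-1\}$ for which at most $\kappa m$ machines do so. Write

$$
\delta:=\delta_t\le\kappa,\qquad\gamma:=\delta_{t+1}=\kappa^4\delta .
$$

There are only $1/\kappa$ possible pairs $(\delta,\gamma)$, so we may assume that $\varepsilon$ is small in terms of both. We call machine $i$

- *safe* if $D_i(\delta)\ge\varepsilon$;
- *critical* if $D_i(\gamma)<\varepsilon$;
- *exceptional* otherwise.

There are at most $\kappa m$ exceptional machines.

For a critical machine $i$, apply Lemma 5. Let $v^i$ be the resulting vector, and let $Z_i$ be the intersection of the resulting set with $[\delta,1)$. For every other machine, let $Z_i:=[\delta,1)$. In all cases, put $b_i:=\int_{Z_i}G_i$. Then $|Z_i|\ge1-2\delta$, and $b_i<\varepsilon$ unless $i$ is safe.

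A critical machine is *heavy* if $b_i\ge(\frac12+5\kappa)\varepsilon$, and *light* otherwise. For every heavy machine, Property 3 of Lemma 5 lets us scale $v^i$ down so that

$$
\sum_jp_{j,i}v^i_j=\varepsilon/2 .
$$

### B.2 Transfers

We split the vector of a heavy machine $i$ among the machines $h\ne i$ by setting

$$
u^{ih}_j:=v^i_j\,\frac{x_{j,h}}{1-x_{j,i}},
$$

with $u^{ih}_j:=0$ if $v^i_j=0$. Then $\sum_{h\ne i}u^{ih}=v^i$ and $u^{ih}_j\le x_{j,i}x_{j,h}$. We also put $u^{ii}:=0$. The loads of this vector on its two machines are

$$
a_{ih}:=\sum_jp_{j,i}u^{ih}_j,\qquad w_{ih}:=\sum_jp_{j,h}u^{ih}_j .
$$

Call machine $h$ *rich* if $\sum_{i\text{ heavy}}w_{ih}\ge2\varepsilon/\kappa$, and *poor* otherwise.

For every poor $h$, reset $u^{ih}_j$ to $0$ whenever $p_{j,h}>\delta$. From now on, $u$, $a$ and $w$ refer to these trimmed vectors, and we write $a_i(Y):=\sum_{h\in Y}a_{ih}$.

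The total mass trimmed at one poor machine is at most $2\varepsilon/(\kappa\delta)$. Each trimmed job takes time at most $2\gamma$ on the corresponding heavy machine. Hence $\sum_{i,h}a_{ih}$ decreases by at most $4\kappa^3\varepsilon m$. Call a heavy machine *spoiled* if $a_i([m])<(\frac12-\kappa)\varepsilon$. At most $4\kappa^2m\le\kappa m$ machines are spoiled.

Given coefficients $s_{ih}\in[-K,1-\kappa]$, we obtain $y$ from $x$ by moving $s_{ih}u^{ih}$ from $h$ to $i$, simultaneously for all heavy $i$ and all $h$. A negative coefficient means that $i$ unloads on $h$. The new loads are

$$
\ell_h(y)=\ell_h(x)+\sum_ks_{hk}a_{hk}-\sum_{i\text{ heavy}}s_{ih}w_{ih}, \tag{3}
$$

where the first sum is present only if $h$ is heavy.

**Lemma 10.** *For every such choice of coefficients, $y$ is a fractional assignment. On each poor machine, it agrees with $x$ on the jobs longer than $\delta$. Each poor machine $h$ that is not safe has deficit at most $b_h/(1-3\kappa)$.*

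*Proof.* The transfers preserve the total of each job and stay within the support of $x$. The entry $x_{j,h}$ loses at most $Kv^h_j\le\kappa x_{j,h}$ through the vectors $u^{hk}$. It loses at most $(1-\kappa)\sum_ix_{j,i}x_{j,h}=(1-\kappa)x_{j,h}$ through the vectors $u^{ih}$. Thus $y\ge0$.

The second statement follows from the trimming and from $2\gamma\le\delta$.

By (3), a poor machine has load at most $1+\varepsilon/2+2K\varepsilon/\kappa$. This is at most $1-\varepsilon+\delta$ for small $\varepsilon$. Case 3 of Lemma 2 and $\delta\le\kappa$ now give the last statement. ∎

### B.3 Choosing the coefficients

Let $H$ be the set of machines that are rich or safe. Among the machines outside $H$, let $L$ consist of the light ones, and let $A$ consist of the heavy ones that are not spoiled.

Draw an arc from $i\in A$ to $h\in A$ if $a_{ih}\ge\kappa^3\varepsilon/4$. Choose a maximal family of vertex-disjoint arcs, and let $U$ and $Q$ be the sets of their tails and heads. Put $A':=A\setminus(U\cup Q)$. By maximality, $a_{ih}<\kappa^3\varepsilon/4$ for all $i,h\in A'$.

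Given $R\subseteq A'$, call $i\in A'$ *unlucky* if $a_i(A')\ge\kappa\varepsilon$ but $a_i(R)<\kappa^2\varepsilon/2$.

**Lemma 11.** *There is a set $R\subseteq A'$ such that $|R|$ plus the number of unlucky machines is at most $2\kappa m$.*

*Proof.* Include each machine of $A'$ in $R$ independently with probability $\kappa$. Then $a_i(R)$ has mean $\kappa a_i(A')$ and variance at most $\kappa^4\varepsilon\, a_i(A')/4$.

Suppose that $a_i(A')\ge\kappa\varepsilon$. If $i$ is unlucky, then $a_i(R)$ is below half of its mean. By Chebyshev's inequality, this has probability at most $\kappa^2\varepsilon/a_i(A')\le\kappa$. The quantity in the statement therefore has expectation at most $2\kappa m$. ∎

Fix such a set $R$. Let $X$ consist of $R$, the unlucky machines, and the exceptional or spoiled machines outside $H$. Then $|X|\le4\kappa m$. Put

$$
E:=R\cup\bigl([m]\setminus(H\cup A')\bigr),
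$$

and split $A'\setminus X$ into

$$
S:=\{i\in A'\setminus X:a_i(E)\ge\kappa^2\varepsilon/2\},\qquad B:=A'\setminus(X\cup S).
$$

The sets $H,L,U,Q,S,B,X$ partition the machines, and $E$ is disjoint from $H\cup S\cup B$.

A machine $i\in B$ satisfies $a_i(R)\le a_i(E)<\kappa^2\varepsilon/2$. As it is not unlucky, $a_i(A')<\kappa\varepsilon$. As it is not spoiled and $[m]=H\cup A'\cup E$, we conclude that

$$
a_i(H)\ge(\tfrac12-3\kappa)\varepsilon\qquad(i\in B). \tag{4}
$$

The next step is the dimension argument familiar from Beck and Fiala [2].

**Lemma 12.** *There is a vector $\sigma\in[-1,1]^B$ such that $\sum_{i\in B}\sigma_iw_{ih}=0$ for every $h\in H$, and at most $(|B|+|H|)/2$ coordinates of $\sigma$ differ from $-1$.*

*Proof.* The $|H|$ equations cut a non-empty, centrally symmetric polytope out of the cube. At a vertex $\sigma$, at least $|B|-|H|$ coordinates equal $\pm1$. After replacing $\sigma$ by $-\sigma$ if necessary, at least half of these equal $-1$. ∎

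We define $s_{ih}$ as the sum of those of the following terms that apply:

- **(a)** $\kappa$, if $i$ is heavy and $h$ is rich;
- **(b)** $(1-2\kappa)\sigma_i$, if $i\in B$ and $h\in H$;
- **(c)** $-4/\kappa^2$, if $i\in S$ and $h\in E$;
- **(d)** $-K$, if $(i,h)$ is one of the chosen arcs.

Only (a) and (b) can apply to the same pair, so $s_{ih}\in[-K,1-\kappa]$. Let $y$ be the resulting fractional assignment.

**Lemma 13.** *In $y$, every machine of $H\cup S\cup U$ has deficit $0$, and so does every $i\in B$ with $\sigma_i=-1$.*

*Proof.* We use (3). The terms (a) contribute at most $\kappa\varepsilon/2$ to its first sum. By Lemma 12, the terms (b) do not change the load of any machine in $H$.

- *A rich machine* loses at least $\kappa\cdot2\varepsilon/\kappa=2\varepsilon$ through (a), and is not involved in (c) or (d). Its load is at most $1+\kappa\varepsilon/2-2\varepsilon\le1-\varepsilon$, so Case 1 of Lemma 2 applies.

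- *A poor, safe machine $h$* is not heavy and is involved only in (b), so its load is unchanged. The inequality $D_h(\delta)\ge\varepsilon$ says that $\ell_h(x)\le1-\varepsilon+b_h$. By Lemma 10, Case 2 applies.

- *A machine in $S$* has no non-zero term in the second sum of (3), and it unloads at least $2\varepsilon$ through (c). Its load is at most $1+\kappa\varepsilon/2-2\varepsilon$, so Case 1 applies.

- *A machine in $U$* is poor, so it receives at most $(4/\kappa^2)(2\varepsilon/\kappa)=8\varepsilon/\kappa^3$ through (c). It unloads at least $K\kappa^3\varepsilon/4=10\varepsilon/\kappa^3$ through (d). Its load is at most $1+\kappa\varepsilon/2-2\varepsilon/\kappa^3$, so Case 1 applies.

- *A machine $i\in B$ with $\sigma_i=-1$* has no non-zero term in the second sum of (3). By (4), and since $i$ is heavy,
$$
\ell_i(y)\le1+\frac{\kappa\varepsilon}{2}-(1-2\kappa)\Bigl(\frac12-3\kappa\Bigr)\varepsilon\le1-\frac\varepsilon2+5\kappa\varepsilon\le1-\varepsilon+b_i .
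$$
The machine is poor, so by Lemma 10, Case 2 applies. ∎

### B.4 Proofs of the theorems

*Proof of Theorem 6.* The machines not covered by Lemma 13 are those of $X\cup L\cup Q$, together with at most $(|B|+|H|)/2$ machines of $B$. All of them are poor and not safe. By Lemma 10, their deficits sum to at most

$$
\frac{\varepsilon}{1-3\kappa}\left(|X|+\Bigl(\frac12+5\kappa\Bigr)|L|+|Q|+\frac{|B|+|H|}{2}\right).
$$

Since $|U|=|Q|$, we have $|L|+2|Q|+|B|+|H|\le m$. Together with $|X|\le4\kappa m$ and $\kappa\le1/100$, this bounds the total deficit by

$$
\frac{\frac12+9\kappa}{1-3\kappa}\,\varepsilon m\le\Bigl(\frac12+11\kappa\Bigr)\varepsilon m\le\Bigl(\frac12+\zeta\Bigr)\varepsilon m .
$$

Lemma 1 gives the required schedule.

For sharpness, take disjoint copies of the instance in Proposition 4 with $k=\lfloor1/\varepsilon\rfloor+1$, and let $T=k$. Since $2k-1>(2-\varepsilon)k$, every copy must omit a job. At least $m/(2k)\ge\varepsilon m/(2+2\varepsilon)$ jobs are therefore omitted. ∎

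*Proof of Theorem 7.* Fix $\zeta>0$ and let $\varepsilon:=2/((1+4\zeta)m)$. For all sufficiently large $m$, Theorem 6 applies with $T=\mathrm{LP}(P)$. Since $(\frac12+\zeta)\varepsilon m<1$, it schedules every job.

For the lower bound, use Proposition 4 with $k=\lfloor m/2\rfloor$, adding one machine with a private unit job when $m$ is odd. For all sufficiently large $m$, we obtain

$$
2-\frac1{\lfloor m/2\rfloor}\ \le\ \mathrm{IG}_m\ \le\ 2-\frac{2}{(1+4\zeta)m}.
$$

As $\zeta>0$ was arbitrary, $m(2-\mathrm{IG}_m)\to2$. ∎
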